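# Tractable comparative plausibility in neighbourhood models: a dichotomy for non-iterative axioms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add the comparative plausibility operator, interpreted in the neighbourhood models of Dalmonte and Girlando, to the description logic $\mathcal{EL}$. We ask which laws of plausibility are compatible with polynomial-time subsumption under general TBoxes, and answer the question for every set of non-iterative axioms that has a frame. Either the subsumption relation is one of six explicit relations, all decidable in polynomial time, or it is PSPACE-hard. Four of the six are generated by Lewis' two centering axioms, and one is degenerate. The sixth combines one centering axiom with an aggregation axiom which, taken alone, gives a PSPACE-complete problem. We also treat the thirty logics in the diagram of Dalmonte and Girlando: subsumption is polynomial for the ten that assume neither nesting nor absoluteness, and EXPTIME-hard for the other twenty.

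## 1 Introduction

Lewis [8] evaluates the statement $A\preccurlyeq B$, "$A$ is at least as plausible as $B$", on a nested family of sets of worlds: every set that contains a $B$-world must contain an $A$-world. Dalmonte and Girlando [3] keep this clause and give up nesting. They obtain a basic logic $\mathsf N_\preccurlyeq$ and a family of extensions, the *CPN logics*, each of which becomes a logic of Lewis once nesting is restored.

One application mentioned in [3] is the comparison of concepts in ontologies, following Sheremet et al. [10]. There, $C\preccurlyeq D$ describes the objects that are at least as similar to $C$ as to $D$. Large ontologies, however, are commonly written in languages without negation and disjunction, such as $\mathcal{EL}$, where reasoning takes polynomial time [1]. The complexity results for comparative and conditional operators in [4, 7, 10] concern languages with all Boolean connectives, which are intractable from the start.

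The sequent calculi of [3] suggest that nesting matters here. Their rules have at most one principal formula in the succedent, whereas the rules for Lewis' logics [7] may have any number. In this respect they resemble Horn clauses. We therefore ask:

> *Does dropping nesting make comparative plausibility tractable over $\mathcal{EL}$? If so, which further axioms can be assumed without losing tractability?*

The first question has a positive answer. We answer the second for all *non-iterative* axioms, those in which $\preccurlyeq$ does not occur in the scope of $\preccurlyeq$ [9]. The axioms may use all Boolean connectives, and there may be infinitely many of them. Only four turn out to matter:

$$
\begin{array}{llcll}
\mathsf w & p\to(p\preccurlyeq\top) &\qquad& \mathsf{agg} & (p\preccurlyeq\top)\wedge(q\preccurlyeq\top)\to((p\wedge q)\preccurlyeq\top)\\
\mathsf c & (p\preccurlyeq\top)\to p && \mathsf{vac} & p\preccurlyeq\top
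\end{array}
$$

Here $\mathsf w$ and $\mathsf c$ are the centering axioms of [3, 8]. We prove that for every non-iterative extension of $\mathsf N_\preccurlyeq$ that has a frame, subsumption is PSPACE-hard unless it coincides with subsumption for one of the six axiom sets

$$\emptyset,\qquad\{\mathsf w\},\qquad\{\mathsf c\},\qquad\{\mathsf w,\mathsf c\},\qquad\{\mathsf c,\mathsf{agg}\},\qquad\{\mathsf{vac}\}.$$

For these six it is in P. For $\{\mathsf{agg}\}$ it is PSPACE-complete, so the lower bound is attained.

The closest result we know is due to Kurucz, Wolter and Zakharyaschev [6]. They show that, up to equivalence, exactly three universal constraints on a reflexive and transitive relation leave $\mathcal{EL}$ tractable. Gorín and Schröder [5] give sufficient conditions for tractability of conjunctive modal logics beyond Kripke semantics, and relate convexity to the existence of canonical models. Their operators are monotone, while $\preccurlyeq$ is antitone in its second argument. Under $\mathsf w$ and $\mathsf c$, the converse of $\preccurlyeq$ is a weak implication akin to the tractable one of Cotrini and Gurevich [2]. From Baader, Brandt and Lutz [1] we take two methods: completion of labelled graphs for upper bounds, and simulation of disjunction for lower bounds.

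After fixing the semantics (Sec. 2), we give the decision procedure (Sec. 3) and deal with the logics that can simulate disjunction (Sec. 4). To each remaining logic we attach a number, which measures how many disjoint sets can be equally plausible within a neighbourhood. If this number is infinite, subsumption coincides with that of a logic in the list (Sec. 5). If it is finite, different requirements must share a witness, and this suffices to encode polynomial space (Sec. 6).

## 2 Neighbourhood semantics and subsumption

*Formulas* are given by $A::=p\mid\bot\mid A\to A\mid A\preccurlyeq A$, with the other Boolean connectives defined as usual. We write $A\approx B$ for $(A\preccurlyeq B)\wedge(B\preccurlyeq A)$.

**Definition 2.1** ([3]). A *frame* is a pair $\langle W,N\rangle$, where $W\neq\emptyset$ and $N$ assigns to each $x\in W$ a set of non-empty subsets of $W$, its *neighbourhoods*. A *model* adds a valuation $V$. A set of worlds *meets* $A$ if it contains a world forcing $A$. Boolean connectives are classical, and

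$$x\Vdash A\preccurlyeq B\quad\text{iff}\quad\text{every }\alpha\in N(x)\text{ that meets }B\text{ meets }A.$$

The logic of all frames is $\mathsf N_\preccurlyeq$. For an axiomatic extension $\mathsf L$, an *$\mathsf L$-frame* is a frame validating its axioms, and an *$\mathsf L$-model* is a model on such a frame.

The diagram in [3, Fig. 3] has thirty entries. Five of them are $\mathsf N_\preccurlyeq$ and the logics of the following conditions, imposed on every world $x$:

- $\mathsf{NN}_\preccurlyeq$: $N(x)\ne\emptyset$;
- $\mathsf{NT}_\preccurlyeq$: $x\in\bigcup N(x)$;
- $\mathsf{NW}_\preccurlyeq$: $N(x)\ne\emptyset$, and $x\in\alpha$ for all $\alpha\in N(x)$;
- $\mathsf{NC}_\preccurlyeq$: $\{x\}\in N(x)$, and $x\in\alpha$ for all $\alpha\in N(x)$.

Each can be extended by axioms for *uniformity* ($\bigcup N(y)=\bigcup N(x)$ whenever $y\in\bigcup N(x)$) or for *absoluteness* ($N(y)=N(x)$ for such $y$). The latter include

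$$\mathsf a\qquad\neg(p\preccurlyeq q)\to(\bot\preccurlyeq(p\preccurlyeq q)).$$

This makes fifteen entries. The other fifteen are Lewis' logics, obtained by adding the axiom for nesting, $\mathsf{co}$: $(p\preccurlyeq q)\vee(q\preccurlyeq p)$.

**Definition 2.2.** *Concepts* are given by

$$C::=p\mid\top\mid C\wedge C\mid C\preccurlyeq C\mid\exists r.C,$$

where $r$ ranges over infinitely many *roles*. From now on models carry an arbitrary binary relation $R_r$ for each role, and $x\Vdash\exists r.C$ iff some $R_r$-successor of $x$ forces $C$. An *inclusion* $C\sqsubseteq D$ holds in a model if every world forcing $C$ forces $D$. A *TBox* is a finite set of inclusions. We write $\mathcal T\models_{\mathsf L}C\sqsubseteq D$ if $C\sqsubseteq D$ holds in all $\mathsf L$-models of $\mathcal T$. *Subsumption for $\mathsf L$* is the problem of deciding this, given $\mathcal T$, $C$ and $D$.

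Concepts without $\preccurlyeq$ are those of $\mathcal{EL}$. Non-iterative axioms can be checked one world at a time, as follows.

**Definition 2.3.** A *non-iterative logic* is an extension $\mathsf L$ of $\mathsf N_\preccurlyeq$ by a set of non-iterative formulas, such that $\mathsf L$ has at least one frame. A *system* is a triple $(W,x,\mathcal N)$, where $x\in W$ is the *centre* and $\mathcal N$ is a set of non-empty subsets of $W$. Given a valuation on $W$, non-iterative formulas are evaluated at $x$ with $N(x)=\mathcal N$. An *$\mathsf L$-system* is one that makes the added axioms true under every valuation. We say that $\mathsf L$ *validates* a non-iterative formula if all $\mathsf L$-systems do.

Thus $\langle W,N\rangle$ is an $\mathsf L$-frame iff every $(W,x,N(x))$ is an $\mathsf L$-system.

**Lemma 2.4** (Images). *If $(W,x,\mathcal N)$ is an $\mathsf L$-system and $h:W\to W'$ is any map, then its image $(W',h(x),\{h[\alpha]\mid\alpha\in\mathcal N\})$ is an $\mathsf L$-system.*

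*Proof.* Pull a valuation on $W'$ back along $h$. A Boolean formula holds at $y$ iff it holds at $h(y)$, so $\alpha$ meets it iff $h[\alpha]$ does. Hence the two centres agree on non-iterative formulas. ∎

Taking $h$ constant, we can give any point $y$ of any set a *trivial* $\mathsf L$-system, one with $\mathcal N\subseteq\{\{y\}\}$. In particular, every $\mathsf L$-system extends to an $\mathsf L$-frame. Note also that a world forces every concept if its system is trivial, all variables hold at it, and it has a loop for each role.

**Lemma 2.5.** *A system $(W,x,\mathcal N)$ validates*

1. *$\mathsf w$ iff $x\in\alpha$ for all $\alpha\in\mathcal N$;*
2. *$\mathsf c$ iff $\{x\}\in\mathcal N$;*
3. *$\mathsf{vac}$ iff $\mathcal N=\emptyset$;*
4. *$\mathsf{agg}$ if every member of $\mathcal N$ includes a singleton belonging to $\mathcal N$.*

*Moreover, if it validates $\mathsf{agg}$, then in every finite partition of a member of $\mathcal N$ some part includes a member of $\mathcal N$.*

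*Proof.* The conditions are clearly sufficient. For necessity in 1, 2 and 3, interpret $p$ as $\{x\}$, $W\setminus\{x\}$ and $\emptyset$, respectively. For the last claim, let $\alpha=X_1\cup\dots\cup X_m$ and $V(p_i)=W\setminus X_i$. If no $X_i$ includes a neighbourhood, then all $p_i\preccurlyeq\top$ hold. By $\mathsf{agg}$, $\alpha$ meets $p_1\wedge\dots\wedge p_m$, which is impossible. ∎

We write $\mathsf B_\emptyset$ for $\mathsf N_\preccurlyeq$, and $\mathsf B_{\mathsf w}$, $\mathsf B_{\mathsf{c,agg}}$ and so on for its extensions by the axioms in the subscript. The table shows which of the four axioms each logic validates, together with a system of the logic, centred at $x$, that refutes the others.

| Logic | Validates | $\mathcal N$ |
|---|---|---|
| $\mathsf B_\emptyset$ | none | $\{\{y,z\}\}$ |
| $\mathsf B_{\mathsf w}$ | $\mathsf w$ | $\{\{x,y\}\}$ |
| $\mathsf B_{\mathsf c}$ | $\mathsf c$ | $\{\{x\},\{y,z\}\}$ |
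| $\mathsf B_{\mathsf{w,c}}$ | $\mathsf{w,c,agg}$ | $\{\{x\}\}$ |
| $\mathsf B_{\mathsf{c,agg}}$ | $\mathsf{c,agg}$ | $\{\{x\},\{y\}\}$ |
| $\mathsf B_{\mathsf{agg}}$ | $\mathsf{agg}$ | $\{\{y\}\}$ |
| $\mathsf B_{\mathsf{vac}}$ | $\mathsf{w,agg,vac}$ | $\emptyset$ |

The four axioms can be written as inclusions, so these seven logics have pairwise distinct subsumption relations.

## 3 A completion procedure for comparative plausibility

Let $\mathsf B$ be a logic of the table other than $\mathsf B_{\mathsf{vac}}$. Fix an instance $\mathcal T$, $C_0\sqsubseteq D_0$. Let $\Sigma$ consist of $\top$ and the subconcepts of the instance, and let $n=|\Sigma|$.

The *nodes* are the pairs $(A,i)$ with $A\in\Sigma$ and $i$ in the range given below. We write $[A]$ for $(A,0)$. In the last two rows we put $(A,i)^+=(A,i+1)$, except that $(A,n)^+=(A,n)$ for $\mathsf B_{\mathsf{c,agg}}$. The set $K(x)$ lists nodes that every witnessing neighbourhood of $x$ must contain, and $P(x)$ lists nodes whose singletons are to be neighbourhoods of $x$.

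| $\mathsf B$ | range of $i$ | $K(x)$ | $P(x)$ |
|---|---|---|---|
| $\mathsf B_\emptyset$ | $0$ | $\emptyset$ | $\emptyset$ |
| $\mathsf B_{\mathsf w}$ | $0$ | $\{x\}$ | $\emptyset$ |
| $\mathsf B_{\mathsf c}$ | $0$ | $\emptyset$ | $\{x\}$ |
| $\mathsf B_{\mathsf{w,c}}$ | $0$ | $\{x\}$ | $\{x\}$ |
| $\mathsf B_{\mathsf{c,agg}}$ | $0,\dots,n$ | $\{x^+\}$ | $\{x,x^+\}$ |
| $\mathsf B_{\mathsf{agg}}$ | $\mathbb N$ | $\{x^+\}$ | $\{x^+\}$ |

**Definition 3.1.** A set $\Delta\subseteq\Sigma$ *respects* $\Gamma\subseteq\Sigma$ if $C\preccurlyeq D\in\Gamma$ and $D\in\Delta$ imply $C\in\Delta$.

Let $S$ label each node with a subset of $\Sigma$. For a node $x$ and $D\in\Sigma$, let $\alpha_S(x,D)$ be the least set of nodes that includes $K(x)\cup\{[D]\}$ and contains $[E]$ whenever $E\preccurlyeq F\in S(x)$ and $F$ is in the label of one of its members. The labelling $S$ is *closed* if the following hold for all nodes $x$, all displayed concepts being in $\Sigma$.

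- (S1) $A\in S([A])$ and $\top\in S(x)$.
- (S2) $C\wedge D\in S(x)$ iff $C,D\in S(x)$. If $C\sqsubseteq D\in\mathcal T$ and $C\in S(x)$, then $D\in S(x)$.
- (S3) If $\exists r.C\in S(x)$ and $D\in S([C])$, then $\exists r.D\in S(x)$.
- (S4) $S(y)$ respects $S(x)$ for all $y\in P(x)$.
- (S5) If $C\in S(y)$ for some $y\in\alpha_S(x,D)$, then $C\preccurlyeq D\in S(x)$.

Conditions (S1)–(S3) are the usual ones for $\mathcal{EL}$. Condition (S5) plays the part of the rules $\mathsf{CP}_n$ and $\mathsf W_n$ of [3], with the choice of principal formulas replaced by a closure computation.

**Definition 3.2.** A set $\Gamma\subseteq\Sigma$ is a *theory* if it contains every $C\in\Sigma$ such that $\mathcal T\models_{\mathsf B}\bigwedge\Gamma\sqsubseteq C$. The *type* of a world is the set of members of $\Sigma$ that it forces.

The set $\Sigma$ is a theory, theories are closed under intersection, and types in $\mathsf B$-models of $\mathcal T$ are theories. Lemma 2.5 gives two further facts.

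- (F1) If $\mathsf B$ validates $\mathsf c$, then every theory respects itself.
- (F2) Let $\mathsf B$ validate $\mathsf{agg}$, let $u$ force $\Gamma$ in a $\mathsf B$-model, and let $\gamma\in N(u)$. Then the type of some world of $\gamma$ respects $\Gamma$. Indeed, $\gamma$ includes a neighbourhood of $u$ whose worlds all have the same type.

**Lemma 3.3.** *$\mathcal T\models_{\mathsf B}C_0\sqsubseteq D_0$ iff $D_0\in S([C_0])$ for every closed labelling $S$.*

*Proof.* ($\Rightarrow$) Let $S$ be closed, and let $W$ consist of the nodes and a new world $t$. At $t$, all variables hold, every role has a loop, and $N(t)=\{\{t\},W\}$. Thus $t$ forces every concept. At a node $x$, the variables in $S(x)$ hold, the $R_r$-successors are the $[C]$ with $\exists r.C\in S(x)$, and

$$N(x)=\{\alpha_S(x,D)\mid D\in\Sigma\}\cup\{\{y\}\mid y\in P(x)\}\cup\{W\}.$$

By Lemma 2.5 this is a $\mathsf B$-model.

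By induction on $A\in\Sigma$, a node $x$ forces $A$ iff $A\in S(x)$. The cases other than $\preccurlyeq$ follow from (S1)–(S3). Suppose $C\preccurlyeq D\in S(x)$. Then each neighbourhood of $x$ meeting $D$ meets $C$: for the sets $\alpha_S(x,\cdot)$ this holds by their definition, for the singletons by (S4), and for $W$ because $t\in W$. Suppose $C\preccurlyeq D\notin S(x)$. Then $\alpha_S(x,D)$ meets $D$, and by (S5) it does not meet $C$.

By (S2) the model satisfies $\mathcal T$. Since $[C_0]$ forces $C_0$, we get $D_0\in S([C_0])$.

($\Leftarrow$) Let $\Gamma^+$ denote the least theory respecting $\Gamma$. Let $S(A,0)$ be the least theory containing $A$, namely $\{C\in\Sigma\mid\mathcal T\models_{\mathsf B}A\sqsubseteq C\}$, and let $S(A,i+1)=S(A,i)^+$. It suffices to show that $S$ is closed.

For $\mathsf B_{\mathsf{c,agg}}$, (F1) gives $\Gamma^+\subseteq\Gamma$ for every theory $\Gamma$. So the labels $S(A,i)$ decrease until they become constant, and $S(A,n)^+=S(A,n)$. Hence $S(x^+)=S(x)^+$ wherever $x^+$ is defined. Together with (F1) this yields (S4). Conditions (S1)–(S3) are immediate.

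For (S5), let $u$ force $S(x)$ in a $\mathsf B$-model of $\mathcal T$, and let $\gamma\in N(u)$ meet $D$. We claim that for each $y\in\alpha_S(x,D)$ some world of $\gamma$ forces $S(y)$. This is clear for $y=[D]$. For $y\in K(x)$ it holds because $u\in\gamma$ (in the rows with $\mathsf w$) or by (F2) (in the rows with $\mathsf{agg}$). Finally, if $E\preccurlyeq F\in S(x)$ and $\gamma$ meets $F$, then $\gamma$ meets $E$, so the claim passes to $[E]$.

Under the hypothesis of (S5), $\gamma$ therefore meets $C$. Thus $u\Vdash C\preccurlyeq D$, and since $S(x)$ is a theory, $C\preccurlyeq D\in S(x)$. ∎

**Theorem 3.4** (Upper bounds). *Subsumption is in P for $\mathsf B_\emptyset$, $\mathsf B_{\mathsf w}$, $\mathsf B_{\mathsf c}$, $\mathsf B_{\mathsf{w,c}}$, $\mathsf B_{\mathsf{c,agg}}$ and $\mathsf B_{\mathsf{vac}}$. It is in PSPACE for $\mathsf B_{\mathsf{agg}}$.*

*Proof.* The sets $\alpha_S(x,D)$ grow with $S$, so (S1)–(S5) can be read as monotone rules adding concepts to labels. For the first five logics they produce the least closed labelling after at most $n^2(n+1)$ additions, each found in polynomial time. For $\mathsf B_{\mathsf{vac}}$, replace every $\preccurlyeq$-concept by $\top$ and use the procedure for $\mathsf B_\emptyset$.

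For $\mathsf B_{\mathsf{agg}}$, we search for a closed labelling with $D_0\notin S([C_0])$. Guess the $n$ labels $S([A])$. Once these are fixed, the conditions at $x$ are a polynomial-time property of the pair $(S(x),S(x^+))$, and so define a directed graph on the subsets of $\Sigma$. It remains to check that an infinite path, equivalently a path of length $2^n$, starts at each $S([A])$. This takes nondeterministic polynomial space, and Savitch's theorem applies. ∎

**Corollary 3.5.** *Subsumption is in P for $\mathsf N_\preccurlyeq$, $\mathsf{NN}_\preccurlyeq$, $\mathsf{NT}_\preccurlyeq$, $\mathsf{NW}_\preccurlyeq$, $\mathsf{NC}_\preccurlyeq$ and their extensions by uniformity.*

*Proof.* Let $\mathsf L$ be one of these logics. Take $\mathsf B=\mathsf B_\emptyset$ for the first three, $\mathsf B_{\mathsf w}$ for the fourth and $\mathsf B_{\mathsf{w,c}}$ for the fifth, with or without uniformity. Every $\mathsf L$-frame is a $\mathsf B$-frame. In the countermodels of Lemma 3.3, $W$ is a neighbourhood of every world, so they are $\mathsf L$-models. Hence $\models_{\mathsf L}$ and $\models_{\mathsf B}$ coincide. ∎

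## 4 Nesting, absoluteness and convexity

**Definition 4.1.** A logic $\mathsf L$ is *convex* if, for all TBoxes $\mathcal T$ and concepts $E,D_1,\dots,D_m$ with $m\geq1$, whenever $E\to D_1\vee\dots\vee D_m$ holds throughout every $\mathsf L$-model of $\mathcal T$, we have $\mathcal T\models_{\mathsf L}E\sqsubseteq D_i$ for some $i$.

We use the following result of [1]: *in $\mathcal{EL}$ extended with disjunction, subsumption under general TBoxes is EXPTIME-complete.* One may assume that disjunction occurs only in TBox inclusions $p\sqsubseteq q_1\vee q_2$ between variables. To achieve this, repeatedly replace an innermost $C_1\vee C_2$ by a fresh $p$, adding $p\sqsubseteq q_1\vee q_2$, $q_i\sqsubseteq C_i$ and $C_i\sqsubseteq p$ for fresh $q_1,q_2$.

**Proposition 4.2.** *Let $\mathsf L$ be a non-iterative logic or one of the thirty logics of Sec. 2. If $\mathsf L$ is not convex, then subsumption for $\mathsf L$ is EXPTIME-hard.*

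*Proof.* The $\mathsf L$-frames are closed under disjoint unions and include a one-point frame. Take a counterexample $\mathcal T_0,E,D_1,\dots,D_m$ to convexity with $m$ least. Then $m\geq2$, and some $\mathsf L$-model $\mathcal M_0$ of $\mathcal T_0$ has worlds $e_1,e_2$ forcing $E$ such that $e_1$ forces none of $D_2,\dots,D_m$ and $e_2$ does not force $D_1$.

Consider an instance of the problem above with TBox $\mathcal T$, in a vocabulary disjoint from that of the counterexample. Obtain $\mathcal T'$ from $\mathcal T\cup\mathcal T_0$ by replacing each $p\sqsubseteq q_1\vee q_2$ with

$$p\sqsubseteq\exists s.E,\qquad\exists s.D_1\sqsubseteq q_1,\qquad\exists s.D_i\sqsubseteq q_2\quad(2\le i\le m),$$

where $s$ is a fresh role each time. Every $\mathsf L$-model of $\mathcal T'$ satisfies $\mathcal T$.

Conversely, let $\mathcal M$ be a relational model of $\mathcal T$ refuting the query. Give each of its worlds the neighbourhoods of the one-point $\mathsf L$-frame, and form the disjoint union with $\mathcal M_0$. In each of the two parts, make the variables of the other part true everywhere and interpret its roles as the identity. Each part then forces all concepts in the vocabulary of the other, so the union satisfies $\mathcal T\cup\mathcal T_0$.

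For each inclusion $p\sqsubseteq q_1\vee q_2$ and each world forcing $p$, choose $b$ such that the world forces $q_b$, and make $e_b$ its only $R_s$-successor. The result is an $\mathsf L$-model of $\mathcal T'$ that still refutes the query. ∎

**Corollary 4.3.** *Subsumption is EXPTIME-hard for the fifteen logics of Lewis and the five CPN logics with absoluteness.*

*Proof.* All twenty logics have the one-point frame with $N(x)=\{\{x\}\}$, on which $C\preccurlyeq D$ means $D\to C$. This frame refutes each disjunct of $\mathsf{co}$, so Lewis' logics are not convex.

For absoluteness, let $\mathcal T=\{q\sqsubseteq(p\preccurlyeq\top)\}$. If $p\preccurlyeq\top$ fails at a world of a model of $\mathcal T$, then by $\mathsf a$ no neighbourhood of that world meets $q$. So $(p\preccurlyeq\top)\vee(p'\preccurlyeq q)$ holds everywhere. Each disjunct fails in a one-point model of $\mathcal T$: for the first make $p,q$ false, and for the second make $p,q$ true and $p'$ false. ∎

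## 5 Ties in neighbourhoods

We only need convexity at a single world. Call a non-iterative logic $\mathsf L$ *locally convex* if it has the following property.

> Let $\mathcal H$ be a TBox without $\preccurlyeq$ and roles, and let $E,D_1,\dots,D_m$ ($m\ge1$) be non-iterative concepts without roles. Consider the $\mathsf L$-systems with a valuation satisfying $\mathcal H$ at all points and $E$ at the centre. If each $D_i$ fails at the centre of one of them, then all the $D_i$ fail at the centre of one of them.

Since $\mathsf L$-systems extend to $\mathsf L$-frames, convexity implies local convexity.

From here to Proposition 6.4, **$\mathsf L$ is a locally convex non-iterative logic that does not validate $\mathsf{vac}$.** Its *base* $\mathsf B$ is defined by cases:

- if $\mathsf L$ validates $\mathsf w$, it is $\mathsf B_{\mathsf{w,c}}$ or $\mathsf B_{\mathsf w}$, according as $\mathsf L$ validates $\mathsf c$ or not;
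- if $\mathsf L$ validates $\mathsf c$ but not $\mathsf w$, it is $\mathsf B_{\mathsf{c,agg}}$ or $\mathsf B_{\mathsf c}$, according as $\mathsf L$ validates $\mathsf{agg}$ or not;
- otherwise it is $\mathsf B_\emptyset$.

Every $\mathsf L$-frame is a $\mathsf B$-frame. We write $\mathsf w\in\mathsf B$ if $\mathsf B$, or equivalently $\mathsf L$, validates $\mathsf w$, and likewise for $\mathsf c$. We call the bases $\mathsf B_{\mathsf{w,c}}$ and $\mathsf B_{\mathsf{c,agg}}$ *aggregative*.

**Definition 5.1.** For $k\geq1$, a *$k$-tie* is an $\mathsf L$-system $(W,x,\mathcal N)$ with a neighbourhood $\alpha\in\mathcal N$ and pairwise disjoint non-empty sets $a_1,\dots,a_k\subseteq\alpha$ such that:

- (T1) if $\mathsf w\notin\mathsf B$, then $x\notin\alpha$;
- (T2) every $\beta\in\mathcal N$ with $\beta\subseteq\alpha$ intersects all of $a_1,\dots,a_k$, except that for aggregative $\mathsf B$ it may instead intersect none of them.

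The *tie number* $\kappa$ of $\mathsf L$ is the supremum of the $k$ for which a $k$-tie exists.

**Lemma 5.2.** *There is a $1$-tie with $x\notin a_1$. If $\mathsf B=\mathsf B_{\mathsf c}$, then $\kappa\geq2$.*

*Proof.* ($\mathsf w\notin\mathsf B$) Some $\mathsf L$-system has a neighbourhood $\alpha$ omitting its centre. Put $a_1=\alpha$.

($\mathsf B_{\mathsf w}$) Let $E$ be $p\preccurlyeq\top$. Since $\mathsf c$ is not valid, $E$ is compatible with the failure of $p$. Since $\mathsf{vac}$ is not valid, $E$ is compatible with the failure of $q\preccurlyeq\top$: in a system with $\mathcal N\neq\emptyset$, make $p$ true everywhere and $q$ nowhere. Local convexity gives a system in which $x\notin V(p)$, $\mathcal N\neq\emptyset$ and every neighbourhood meets $p$. Take any $\alpha\in\mathcal N$ and put $a_1=\alpha\cap V(p)$.

($\mathsf B_{\mathsf{w,c}}$) If all $\mathsf L$-systems had $\mathcal N=\{\{x\}\}$, then $\mathsf{co}$ would violate local convexity. So some neighbourhood $\alpha$ differs from $\{x\}$. Put $a_1=\alpha\setminus\{x\}$.

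For the second claim, take a system and valuation refuting $\mathsf{agg}$. Every neighbourhood meets $p$ and $q$, and some $\alpha$ does not meet $p\wedge q$. By $\mathsf c$ the centre forces $p\wedge q$, so it lies outside $\alpha$. Then $\alpha\cap V(p)$ and $\alpha\cap V(q)$ form a $2$-tie. ∎

A large tie can carry the types of any given neighbourhood. This allows us to rebuild a $\mathsf B$-countermodel out of $\mathsf L$-systems.

**Proposition 5.3** (Unbounded ties). *If $\kappa=\infty$, then $\models_{\mathsf L}$ and $\models_{\mathsf B}$ coincide.*

*Proof.* One inclusion holds because $\mathsf L$-frames are $\mathsf B$-frames. For the other, suppose $\mathcal T\not\models_{\mathsf B}C_0\sqsubseteq D_0$. Take $\Sigma$ as in Sec. 3, and let $\Theta$ be the set of theories for $\mathsf B$.

Introduce a variable $p_C$ for each $C\in\Sigma$. Let $\mathcal H$ consist of the inclusions $\bigwedge_{C\in\Delta}p_C\sqsubseteq p_D$ such that $\Delta\subseteq\Sigma$, $D\in\Sigma$ and $\mathcal T\models_{\mathsf B}\bigwedge\Delta\sqsubseteq D$. A valuation of these variables satisfying $\mathcal H$ amounts to a map $\lambda$ from points to $\Theta$.

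Fix $\Gamma\in\Theta$. Let $E$ be the conjunction of all $p_C$ with $C\in\Gamma$ and all $p_C\preccurlyeq p_D$ with $C\preccurlyeq D\in\Gamma$. Then $E$ holds at the centre of $(W,x,\mathcal N)$ iff

$$\lambda(x)\supseteq\Gamma\quad\text{and}\quad\textstyle\bigcup\lambda[\beta]\text{ respects }\Gamma\text{ for all }\beta\in\mathcal N.\tag{1}$$

We show that (1) is compatible with the failure of each $p_C$ with $C\in\Sigma\setminus\Gamma$, and of each $p_C\preccurlyeq p_D$ with $C\preccurlyeq D\in\Sigma\setminus\Gamma$.

(Variables) It suffices to satisfy (1) with $\lambda(x)=\Gamma$. If $\mathsf c\in\mathsf B$, take any $\mathsf L$-system, label all points with $\Gamma$, and use (F1). Otherwise take an $\mathsf L$-system with $\{x\}\notin\mathcal N$, and label all points other than $x$ with $\Sigma$.

(Comparisons) Let $C\preccurlyeq D\in\Sigma\setminus\Gamma$. Some $\mathsf B$-model of $\mathcal T$ has a world $u$ forcing $\Gamma$ and a neighbourhood $\gamma\in N(u)$ meeting $D$ but not $C$. Let $\Delta_1,\dots,\Delta_k$ be the types occurring in $\gamma$. Their union respects $\Gamma$, contains $D$ and omits $C$. Choose $\Delta_0$ among these types as follows:

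- if $\mathsf w\in\mathsf B$, it is the type of $u$;
- if $\mathsf B=\mathsf B_{\mathsf{c,agg}}$, it is a type given by (F2);
- otherwise it is arbitrary.

For both aggregative bases $\Delta_0$ respects $\Gamma$. For $\mathsf B_{\mathsf{w,c}}$ this is because $\{u\}\in N(u)$.

Take a tie with more than $k$ sets and discard sets to obtain a $k$-tie in which no $a_i$ contains $x$. Label the points of $a_i$ with $\Delta_i$, the other points of $\alpha$ with $\Delta_0$, and the points outside $\alpha$ with $\Sigma$. Then $\lambda(x)$ is $\Sigma$ or the type of $u$, so it includes $\Gamma$. If $\beta\not\subseteq\alpha$, then $\bigcup\lambda[\beta]=\Sigma$. If $\beta\subseteq\alpha$, then by (T2) this union is $\Delta_1\cup\dots\cup\Delta_k$ or, for aggregative $\mathsf B$, possibly $\Delta_0$. Hence (1) holds, and $\alpha$ refutes $p_C\preccurlyeq p_D$.

By local convexity, a single labelled $\mathsf L$-system satisfies (1) and refutes all these concepts. (If $\Gamma=\Sigma$, use the system of the first case.) In particular $\lambda(x)=\Gamma$. Its image under $\lambda$ is an $\mathsf L$-system $(\Theta,\Gamma,N(\Gamma))$.

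Doing this for all $\Gamma$ gives an $\mathsf L$-frame on $\Theta$. Let $p$ hold at $\Gamma$ iff $p\in\Gamma$. Let $\Gamma R_r\Delta$ iff $\Gamma$ contains every $\exists r.C\in\Sigma$ with $C\in\Delta$. By induction, $\Gamma\Vdash A$ iff $A\in\Gamma$, for all $A\in\Sigma$. The case of $\preccurlyeq$ holds by the choice of $N(\Gamma)$. If $\exists r.C\in\Gamma$, the least theory containing $C$ is a suitable successor. The remaining cases are immediate. So the model satisfies $\mathcal T$, and the least theory containing $C_0$ does not force $D_0$. ∎

## 6 Bounded ties and the dichotomy

We now assume that the tie number of $\mathsf L$ is a finite number $k\ge1$.

**Lemma 6.1** (Shared witnesses). *Let $x$ be a world of an $\mathsf L$-model and $\alpha\in N(x)$, with $x\notin\alpha$ if $\mathsf w\notin\mathsf B$. Let $G,C_1,\dots,C_m$ ($m\geq1$) be concepts, where $G=\top$ unless $\mathsf B$ is aggregative. Suppose that $\alpha$ meets $G$ and that $x\Vdash C_i\approx G$ for all $i$. Then some subset of $\alpha$ with at most $k$ elements meets every $C_i$.*

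*Proof.* For a world $y$ let $\tau(y)=\{i\mid y\Vdash C_i\}$. For a set $\beta$ let $\tau^*(\beta)=\{\tau(y)\mid y\in\beta\}\setminus\{\emptyset\}$. Among the neighbourhoods of $x$ that are included in $\alpha$ and meet $G$, choose $\alpha'$ with $\tau^*(\alpha')$ minimal. It meets every $C_i$.

For $I\in\tau^*(\alpha')$ put $a_I=\{y\in\alpha'\mid\tau(y)=I\}$. By minimality, a neighbourhood $\beta\subseteq\alpha'$ that meets $G$ intersects every $a_I$. One that does not meet $G$ intersects none, and this can happen only for aggregative $\mathsf B$. So the $a_I$ form a tie, and there are at most $k$ of them. Pick one world from each. ∎

If $k$ of the $C_i$ are pairwise incompatible within $\alpha$, they use up all the witnesses. Any further requirements implying one of them must then hold at a single world. Both reductions below rest on this observation. The first also needs a tie that is not disturbed by the centre.

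**Lemma 6.2.** *If $\mathsf B\neq\mathsf B_{\mathsf c}$, there is a $k$-tie with $x\notin a_1$ in which (T2) holds for all neighbourhoods $\beta\subseteq\alpha\cup\{x\}$.*

*Proof.* If $\mathsf w\in\mathsf B$, then $x\in\alpha$, so only $x\notin a_1$ needs attention. Use Lemma 5.2 if $k=1$, and renumber the sets if $k\geq2$.

Otherwise let $G=\top$ for $\mathsf B_\emptyset$ and $G=p_1$ for $\mathsf B_{\mathsf{c,agg}}$, and put

$$\mathcal H=\{p_l\wedge p_{l'}\sqsubseteq j\mid1\le l<l'\le k\},\qquad E=j\wedge\textstyle\bigwedge_{l\le k}(p_l\approx G).$$

Under $\mathcal H$, the concept $E$ is compatible with the failure of $j\preccurlyeq G$: in a $k$-tie, let $V(j)=W\setminus\alpha$ and $V(p_l)=a_l\cup(W\setminus\alpha)$.

It is also compatible with the failure of all the $p_l$. Make $j$ true everywhere. For $\mathsf B_{\mathsf{c,agg}}$, make the $p_l$ false everywhere. For $\mathsf B_\emptyset$, take a system with $\{x\}\notin\mathcal N$ and let $V(p_l)=W\setminus\{x\}$.

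Local convexity gives a system satisfying $\mathcal H$ whose centre forces $E$ and no $p_l$, and which has a neighbourhood $\alpha$ meeting $G$ but not $j$. Then $x\notin\alpha$, and the sets $a_l=\alpha\cap V(p_l)$ are non-empty and disjoint. A neighbourhood $\beta\subseteq\alpha\cup\{x\}$ intersects $a_l$ iff it meets $p_l$, so $E$ yields (T2) for $\beta$. ∎

**Proposition 6.3.** *If $\kappa$ is finite and $\mathsf B\neq\mathsf B_{\mathsf c}$, then subsumption for $\mathsf L$ is PSPACE-hard, even without roles.*

*Proof.* Fix a deterministic polynomial-space machine for a PSPACE-complete language. Represent its run on a given input by words $c_0,c_1,\dots$ of a fixed polynomial length, with the state recorded in the scanned letter and a halting configuration repeated forever. With positions read cyclically, there is a fixed function $\delta$ such that

$$c_{s+1}(i)=\delta(c_s(i-1),c_s(i),c_s(i+1)).$$

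The input is accepted iff some $c_s$ contains an accepting letter.

For $e\in\{0,1\}$ put $\bar e=1-e$, and take variables $j^e$, $d^e_1,\dots,d^e_k$, and $z^e_{i,\sigma}$ for all positions $i$ and letters $\sigma$. Let $G^e=d^e_1$ if $\mathsf B$ is aggregative, and $G^e=\top$ otherwise. The TBox $\mathcal T$ contains, for both values of $e$:

- (M1) $z^e_{i,\sigma}\sqsubseteq d^e_1$; $\ d^e_l\wedge d^e_{l'}\sqsubseteq j^e$ for $l\neq l'$; $\ z^e_{i,\sigma}\sqsubseteq j^e$ for accepting $\sigma$.
- (M2) $d^e_1\sqsubseteq(d^{\bar e}_l\approx G^{\bar e})$ for all $l$; and, if $\mathsf w\notin\mathsf B$, $\ d^e_1\sqsubseteq j^{\bar e}$.
- (M3) $z^e_{i-1,\rho}\wedge z^e_{i,\sigma}\wedge z^e_{i+1,\tau}\sqsubseteq(z^{\bar e}_{i,\delta(\rho,\sigma,\tau)}\preccurlyeq G^{\bar e})$.
- (M4) $d^e_1\wedge(j^{\bar e}\preccurlyeq G^{\bar e})\sqsubseteq j^e$.

Below, $e$ is the parity of $s$, and $Z_s=\bigwedge_i z^e_{i,c_s(i)}$. We show that the input is accepted iff $\mathcal T\models_{\mathsf L}Z_0\sqsubseteq j^0$.

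($\Rightarrow$) If $c_s$ is accepting, then $Z_s\sqsubseteq j^e$ follows by (M1). We descend to $s=0$. Assume that $Z_{s+1}\sqsubseteq j^{\bar e}$ follows, and let $x\Vdash Z_s$ in an $\mathsf L$-model of $\mathcal T$.

Suppose some $\alpha\in N(x)$ meets $G^{\bar e}$ but not $j^{\bar e}$. If $\mathsf w\notin\mathsf B$, then $x\notin\alpha$ by (M2). By (M1)–(M3), Lemma 6.1 applies to the $d^{\bar e}_l$ together with the conjuncts of $Z_{s+1}$. It gives at most $k$ worlds, none of which forces two of the $d^{\bar e}_l$. So exactly one of them forces $d^{\bar e}_1$, and by (M1) this world witnesses every conjunct of $Z_{s+1}$. It therefore forces $j^{\bar e}$, a contradiction. Hence $x\Vdash j^{\bar e}\preccurlyeq G^{\bar e}$, and $x\Vdash j^e$ by (M4).

($\Leftarrow$) Suppose the input is not accepted, and fix a tie as in Lemma 6.2. We build a model with the following worlds, each forcing exactly the variables listed.

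- $u_s$, for $s\geq0$, forces $d^e_1$ and the conjuncts of $Z_s$. It also forces $j^{\bar e}$ if $\mathsf w\notin\mathsf B$, and $d^{\bar e}_l$ if $x\in a_l$.
- $v^e_l$, for $e\in\{0,1\}$ and $2\le l\le k$, forces $d^e_l$.
- $o$ forces no variable, and $t$ forces all variables.

Worlds other than the $u_s$ receive trivial systems. The world $u_s$ receives the image of the tie under the map $h_s$ given by

$$x\mapsto u_s,\qquad a_1\to\{u_{s+1}\},\qquad a_l\setminus\{x\}\to\{v^{\bar e}_l\}\quad(l\geq2),$$

with the remaining points of $\alpha$ sent to $o$ and the remaining points outside $\alpha$ sent to $t$. By Lemma 2.4 this is an $\mathsf L$-model.

For $y\in\alpha\cup\{x\}$, the world $h_s(y)$ forces $d^{\bar e}_l$ iff $y\in a_l$, and it forces $Z_{s+1}$ if $y\in a_1$. The image of any neighbourhood not included in $\alpha\cup\{x\}$ contains $t$. So the choice of the tie ensures that (M2) and (M3), for the parity $e$ of $s$, hold at $u_s$. The neighbourhood $h_s[\alpha]$ meets $G^{\bar e}$ but not $j^{\bar e}$, so (M4) holds at $u_s$. So does (M1), since $c_s$ is not accepting.

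The inclusions for the other parity have false left-hand sides at $u_s$, because $x\notin a_1$. All left-hand sides are false at $o$ and at the $v^e_l$, and all right-hand sides are true at $t$. Thus $\mathcal T$ holds, while $u_0$ forces $Z_0$ but not $j^0$. ∎

This reduction is not available for $\mathsf B_{\mathsf c}$. There $C\preccurlyeq\top$ implies $C$, so a world must itself satisfy whatever it requires of all its neighbourhoods. Instead we let the set of true variables shrink at each step, and exploit $k\geq2$.

**Proposition 6.4.** *If $\kappa$ is finite and $\mathsf B=\mathsf B_{\mathsf c}$, then subsumption for $\mathsf L$ is PSPACE-hard, even without roles.*

*Proof.* By Lemma 5.2, $k\geq2$. Let $\Phi=Q_1y_1\dots Q_ny_n\,\varphi$ be a quantified Boolean formula with $\varphi$ in conjunctive normal form, and write $\bar\ell$ for the complement of a literal $\ell$. The variables of *level* $s$, for $0\le s\le n$, are $m^s$, $j^s$, a variable $\ell^s$ for each literal $\ell$ over $y_1,\dots,y_s$, and, if $s\geq1$, $d^s_1,\dots,d^s_k$. For $1\le s\le n$, the TBox $\mathcal T$ contains the following inclusions *of index $s$*:

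- (Q1) $m^{s-1}\sqsubseteq j^s\wedge(y_s^s\preccurlyeq\top)\wedge(\bar y_s^s\preccurlyeq\top)\wedge\bigwedge_l(d^s_l\preccurlyeq\top)$.
- (Q2) $m^{s-1}\wedge\ell^{s-1}\sqsubseteq((\ell^s\wedge d^s_l)\preccurlyeq\top)$ for $l=1,2$.
- (Q3) $d^s_l\wedge d^s_{l'}\sqsubseteq j^s$ for $l\neq l'$; $\ y^s_s\wedge\bar y^s_s\sqsubseteq j^s$; $\ \ell^s\wedge d^s_l\sqsubseteq j^s$ for $l\geq3$.
- (Q4) $d^s_1\sqsubseteq m^s$; and, if $Q_s=\forall$, $\ d^s_2\sqsubseteq m^s$.
- (Q5) $m^{s-1}\wedge(j^s\preccurlyeq\top)\sqsubseteq j^{s-1}$.

It also contains, for each clause $\ell_1\vee\dots\vee\ell_r$ of $\varphi$:

- (Q6) $m^n\wedge\bar\ell_1^n\wedge\dots\wedge\bar\ell_r^n\sqsubseteq j^n$.

View an assignment $\pi$ to $y_1,\dots,y_s$ as a set of $s$ literals, and put $\pi^s=\bigwedge_{\ell\in\pi}\ell^s$. Call $\pi$ *winning* if it makes $Q_{s+1}y_{s+1}\dots Q_ny_n\,\varphi$ true, and *losing* otherwise. We show that $\Phi$ is false iff $\mathcal T\models_{\mathsf L}m^0\sqsubseteq j^0$.

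($\Rightarrow$) By downward induction on $s$, we prove that $m^s\wedge\pi^s\sqsubseteq j^s$ follows for every losing $\pi$ of length $s$. For $s=n$ use (Q6). Let $\pi$ be losing of length $s-1$, and let $x\Vdash m^{s-1}\wedge\pi^{s-1}$.

Suppose some $\alpha\in N(x)$ does not meet $j^s$. Then $x\notin\alpha$ by (Q1). Apply Lemma 6.1 to the concepts that (Q1) and (Q2) compare with $\top$, taking $\ell\in\pi$ in (Q2). By (Q3) we obtain exactly $k$ worlds $v_1,\dots,v_k$, where $v_l$ is the only one forcing $d^s_l$. Both $v_1$ and $v_2$ force $\ell^s$ for all $\ell\in\pi$. By (Q3) again, one of them forces $y_s^s$ and the other $\bar y_s^s$. So they carry the two extensions of $\pi$.

If $Q_s=\exists$, both extensions are losing and $v_1\Vdash m^s$. If $Q_s=\forall$, one extension is losing and both worlds force $m^s$. In either case the induction hypothesis makes $\alpha$ meet $j^s$, a contradiction. So $x\Vdash j^s\preccurlyeq\top$, and $x\Vdash j^{s-1}$ by (Q5).

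($\Leftarrow$) Suppose $\Phi$ is true. For each winning $\pi$ of length $s$ take a world $u_\pi$ forcing exactly the following variables:

- $m^s$, and $\ell^s$ for $\ell\in\pi$;
- if $s\geq1$, the variable $d^s_2$ when $Q_s=\forall$ and $\bar y_s\in\pi$, and $d^s_1$ otherwise;
- all variables of level greater than $s$.

Fix a $k$-tie. Let $\pi$ be winning of length $s-1<n$. Name its two extensions $\pi_1,\pi_2$ so that $\pi_1$ is winning, and so that $y_s\in\pi_1$ if $Q_s=\forall$. Give $u_\pi$ the image of the tie under the following map $h$.

- Points outside $\alpha$, including the centre, go to $u_\pi$.
- If $Q_s=\forall$, then $a_2$ goes to $u_{\pi_2}$. Otherwise it goes to an auxiliary world forcing just $d^s_2$ and the $\ell^s$ with $\ell\in\pi_2$.
- For $l\geq3$, $a_l$ goes to an auxiliary world forcing just $d^s_l$.
- The rest of $\alpha$, including $a_1$, goes to $u_{\pi_1}$.

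All other worlds receive trivial systems. This is an $\mathsf L$-model. Inclusions (Q3), (Q4) and (Q6) hold by the choice of the valuation, since winning assignments of length $n$ satisfy $\varphi$.

The left-hand sides of (Q1), (Q2) and (Q5) can hold only at a world $u_\pi$ with $\pi$ of length $s-1<n$, and only for indices at least $s$. By (T2), every neighbourhood of $u_\pi$ either contains $u_\pi$, which forces all variables of level at least $s$, or equals $h[\alpha]$.

For indices greater than $s$, the right-hand sides hold because $u_{\pi_1}\in h[\alpha]$ forces all variables of level greater than $s$. For index $s$, the images of $a_1,\dots,a_k$ supply the witnesses required by (Q1) and (Q2), and (Q5) holds because $h[\alpha]$ does not meet $j^s$. So $\mathcal T$ holds, while $u_\emptyset$ forces $m^0$ but not $j^0$. ∎

We can now assemble the classification.

**Theorem 6.5** (Dichotomy). *Let $\mathsf L$ be an extension of $\mathsf N_\preccurlyeq$ by any set of non-iterative axioms, with at least one frame. If $\models_{\mathsf L}$ is the subsumption relation of one of*

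$$\mathsf B_\emptyset,\qquad\mathsf B_{\mathsf w},\qquad\mathsf B_{\mathsf c},\qquad\mathsf B_{\mathsf{w,c}},\qquad\mathsf B_{\mathsf{c,agg}},\qquad\mathsf B_{\mathsf{vac}},$$

*then subsumption for $\mathsf L$ is in P. Otherwise it is PSPACE-hard. The six relations are pairwise distinct, and subsumption for $\mathsf B_{\mathsf{agg}}$ is PSPACE-complete.*

*Proof.* The upper bounds are Theorem 3.4. Suppose $\models_{\mathsf L}$ is none of the six relations. Then $\mathsf L$ does not validate $\mathsf{vac}$, for otherwise it would have the same frames as $\mathsf B_{\mathsf{vac}}$, by Lemmas 2.4 and 2.5. If $\mathsf L$ is not convex, Proposition 4.2 applies. If it is convex, its tie number is finite by Proposition 5.3, and Proposition 6.3 or 6.4 applies. By the table in Sec. 2, the six relations differ from each other and from that of $\mathsf B_{\mathsf{agg}}$, which is therefore PSPACE-hard. ∎

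Among the lower bounds, only Proposition 4.2 uses roles. With an additional hypothesis and a weaker bound, we can stay within the language of [3].

**Corollary 6.6.** *Let $\mathsf L$ be a non-iterative logic such that any two $\mathsf L$-systems are images of a common $\mathsf L$-system. If $\models_{\mathsf L}$ is none of the six relations, then subsumption without roles is coNP-hard. The same lower bound holds for the fifteen logics of Lewis.*

*Proof.* If $\mathsf L$ is locally convex, use Propositions 5.3, 6.3 and 6.4. Otherwise take a counterexample $\mathcal H,E,D_1,\dots,D_m$ with $m$ least. There are two systems with valuations satisfying $\mathcal H$ and $E$, one refuting $D_2,\dots,D_m$ and the other refuting $D_1$. Pull both valuations back to a common $\mathsf L$-system, obtaining $V_1$ and $V_2$.

Let $\psi$ be a Boolean formula in disjunctive normal form over $y_1,\dots,y_n$. Take copies $\mathcal H^i,E^i,D^i_l$ ($1\le i\le n$) in disjoint vocabularies, and fresh variables $y_i,\bar y_i,g$. Let $\mathcal T$ consist of the $\mathcal H^i$, the inclusions $D^i_1\sqsubseteq y_i$ and $D^i_l\sqsubseteq\bar y_i$ for $l\geq2$, and $\theta\sqsubseteq g$ for each disjunct $\theta$ of $\psi$, with its literals read as variables. If $\psi$ is a tautology, then $\mathcal T\models_{\mathsf L}\bigwedge_iE^i\sqsubseteq g$.

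Conversely, take an assignment falsifying $\psi$. Interpret the $i$-th copy by $V_1$ if $y_i$ is assigned true, and by $V_2$ otherwise. At the centre, let $y_i,\bar y_i$ follow the assignment and let $g$ fail. At all other points, make these fresh variables true and use trivial systems. This is a countermodel.

For Lewis' logics, apply the same reduction to the two disjuncts of $\mathsf{co}$, using the one-point frame of Corollary 4.3. ∎

## 7 Conclusions

Over $\mathcal{EL}$, passing from spheres to neighbourhoods changes the complexity of comparative plausibility. Subsumption is polynomial for the ten CPN logics without absoluteness, and becomes EXPTIME-hard when nesting is added to any of them. Moreover, there is little room to strengthen the tractable logics. Unless P = PSPACE, non-iterative logics yield exactly six tractable subsumption relations. Three of them are those of $\mathsf N_\preccurlyeq$, $\mathsf{NW}_\preccurlyeq$ and $\mathsf{NC}_\preccurlyeq$. The case $\mathsf B_{\mathsf{c,agg}}$ is tractable for a reason of its own: aggregation creates a path of witnesses, and $\mathsf c$ makes their labels decrease along it.

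Several questions remain. We have not shown that one can decide, given finitely many axioms, on which side of the dichotomy they fall. Our concepts do not contain $\bot$, and the proofs rely on points at which every concept holds, so the language with $\bot$ needs a separate classification. We also leave open the language without roles beyond Corollary 6.6, and iterative axioms beyond those in the diagram of [3].
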